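\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{Scaling Laws without Power-Law Data:\\ Universal Exponents from Competition between Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most solvable theories of neural scaling laws obtain a power law in the loss by placing one in the data. We prove that feature learning can generate the power law by itself. The model is a neural quadratic form with commuting structure matrices, trained from small initialization, whose features obey a Lotka--Volterra equation. We keep all interactions between the features. The inputs are Gaussian with any well-conditioned covariance, the teacher is any vector of bounded norm, and the labels are noisy. In rescaled time $\tau$, the training loss falls as $\tau^{-4}$ throughout the overparameterized phase and as $\tau^{-2/3}$ at the interpolation threshold. In the underparameterized phase its excess falls as $\tau^{-3}$. The bounds are two-sided and nonasymptotic, and the exponents do not depend on the covariance, the teacher or the noise level. The exponent $4$ is a collective effect of training toward a marginally stable state. It comes with a splitting between training and test: on new inputs, the squared distance to the final predictor falls only as $\tau^{-2}$. The proof combines a sum rule, valid for every dataset, with a cubic rigidity law for the optimum of a Gaussian linear program.
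\end{abstract}

\section{Introduction}

A power law has no characteristic scale, and a theory of one has to say what removed the scale. For the learning curves of neural networks \cite{kaplan}, the usual answer is the data. One assumes that a covariance, a kernel or a target has a power-law spectrum, and computes how its exponent is passed on to the loss \cite{bahri,maloney,bordelon,michaud,benarous}. The origin of the spectrum lies outside such a theory.

Statistical physics offers a second answer. A system of many interacting parts can relax as a power law although none of its couplings follows one. This happens at a critical point. It also happens across a whole phase if the dynamics drives the system to the edge of stability, as in jammed matter and in some models of large ecosystems \cite{tikhonov,altieri}. The exponents are then fixed numbers that belong to the mechanism.

The neural quadratic form (NQF) of Ziyin, Xu, Poggio and Chuang \cite{nqf} is a natural place to look for this mechanism in learning. They show that permutation symmetry reduces many architectures, near small weights, to the model $\Tr[WW^\top A(x)]$. When the structure matrices $A(x)$ commute, the features evolve like competing species. Their scaling theorem treats species that do not interact, with growth rates and target strengths that are assumed to follow power laws. They leave open whether such spectra arise generically, and they ask whether competition between features has consequences for generalization.

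We take up both questions in the fully interacting model. With $m$ samples, $n$ features and time $\tau$ measured in units proportional to $\ln(1/\epsilon)$, where $\epsilon$ is the initialization scale, we prove (Theorem~\ref{thm:main}) that
\begin{equation}\label{eq:intro}
\mathcal L(\tau)\asymp\tau^{-4}\quad(n/m>1),\qquad
\mathcal L(\tau)\asymp\tau^{-2/3}\quad(n=m),\qquad
\mathcal L(\tau)-\mathcal L(\infty)\asymp\tau^{-3}\quad(n/m<1).
\end{equation}
No power law is assumed anywhere. In the first and third cases, all nonzero eigenvalues of the empirical covariance lie between two positive constants, so a model with frozen features converges exponentially on the same data.

Two results explain Eq.~\eqref{eq:intro}. The first is a sum rule (Theorem~\ref{thm:sum}) that holds for every dataset. It shows that noisy labels keep a fraction of order $1/\tau$ of the directions in sample space unoccupied at time $\tau$. This supplies the heavy tail of ignition times that was previously a hypothesis. The second describes the state that training approaches (Theorem~\ref{thm:rigid}). In the overparameterized phase, exactly as many species survive as there are samples, and this community is marginally stable: displacing it by $\eta$ is guaranteed to cost only order $\eta^3$. Together the two results fix the exponent $4$. They also show that competition separates the rate of convergence on new inputs from the rate on the training set.

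Section~\ref{sec:model} defines the model. Section~\ref{sec:laws} states the scaling laws, and Section~\ref{sec:mech} presents their mechanism. Sections~\ref{sec:related} and~\ref{sec:disc} discuss earlier work and limitations. All proofs are in Appendix~\ref{app:theory}.

\section{Learning Dynamics of Competing Features}\label{sec:model}

\paragraph{Notation.} The data matrix $X\in\R^{m\times n}$ has the inputs as its rows. Its columns are $X_k$, and $X_S$ is the submatrix with columns in $S$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\nn{v}:=\|v\|/\sqrt m$ for a vector of any length. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\paragraph{The model.} Consider the NQF $f_x(W)=\Tr[WW^\top A(x)]$ with
\[
A(x)=\begin{bmatrix}0&\mathrm{Diag}(x)\\ \mathrm{Diag}(x)&0\end{bmatrix},\qquad x\in\R^n .
\]
Up to normalization, this is the structure matrix of the two-factor diagonal linear network and of the Fourier MLP in \cite{nqf}. These matrices commute and have eigenvalues $\pm x_k$. Let $z_k^\pm$ be the diagonal entries of $WW^\top$ in their common eigenbasis. Then $f_x=\langle x,\beta\rangle$ with $\beta=z^+-z^-$. Write $r=y-X\beta$ for the residual. Gradient flow on the mean squared error $\mathcal L=\nn{r}^2$ is the Lotka--Volterra system
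\begin{equation}\label{eq:lv}
\frac{dz_k^\pm}{dt}=\pm\frac 8m\,\langle X_k,r\rangle\,z_k^\pm,\qquad z_k^\pm(0)=\epsilon .
\end{equation}
Different features interact through $X^\top X$. The feature-wise solution in \cite{nqf} takes this matrix to be diagonal, which is impossible for nonzero columns when $n>m$.

\paragraph{The saddle-to-saddle limit.} Put $\Lambda=\ln(1/\epsilon)$ and $\tau=8t/(m\Lambda)$, and mark the solution of Eq.~\eqref{eq:lv} with a subscript $\epsilon$. Let $u_\epsilon(\tau)=\int_0^\tau r_\epsilon$ be the accumulated residual. Integrating Eq.~\eqref{eq:lv} gives
\begin{equation}\label{eq:soft}
\dot u_\epsilon=y-X\beta_\epsilon,\qquad \beta_\epsilon=2\epsilon\sinh(\Lambda X^\top u_\epsilon),\qquad u_\epsilon(0)=0,
\end{equation}
where the dot is $d/d\tau$. As $\epsilon\to0$, the hyperbolic sine becomes a pair of hard walls:
\begin{equation}\label{eq:hard}
\dot u=r=y-X\beta,\qquad h:=X^\top u\in\partial\|\beta\|_1,\qquad u(0)=0 .
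\end{equation}
The inclusion means that $|h_k|\le1$, and that $h_k=\operatorname{sign}\beta_k$ whenever $\beta_k\neq0$. So $u$ is a particle that slides under the constant force $y$ inside the polyhedron
\[
\mathcal P=\{u\in\R^m:\|X^\top u\|_\infty\le1\}.
\]
The training loss is its squared speed. A feature can be active only while the particle touches the corresponding wall, and it can later go extinct.

Equation~\eqref{eq:hard} is the gradient flow of the convex function equal to $-\langle y,u\rangle$ on $\mathcal P$ and to $+\infty$ elsewhere. It therefore has a unique solution $u$, and we take $r$ to be its right derivative \cite{brezis}. Pesme and Flammarion \cite{pesme} proved that, for fixed $X$ with columns in general position, $\beta_\epsilon(\tau)\to\beta(\tau)$ outside finitely many jump times. Theorem~\ref{thm:finite} below gives a comparison of the losses that is uniform in the dimension.

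\section{Emergent Scaling Laws}\label{sec:laws}

\begin{assumption}\label{ass:data}
Fix $\kappa\ge2$. The rows of $X$ are independent $\mathcal N(0,\Sigma/m)$ vectors. The labels are $y=X\beta_0+\sigma\xi$, with $\xi\sim\mathcal N(0,I_m)$ independent of $X$. The eigenvalues of $\Sigma$, the noise level $\sigma$ and the ratio $n/m$ lie in $[1/\kappa,\kappa]$. The teacher $\beta_0$ is any deterministic vector with $\nn{\beta_0}\le\kappa$.
\end{assumption}

All constants depend only on $\kappa$ unless stated otherwise. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-\exp(-cm^{1/5})$ for all $m\ge C$.

Training ends at $\beta^*$, the least-squares solution of minimal $\ell_1$ norm. Besides $\mathcal L$, we follow
\[
\mathcal E=\mathcal L(\beta)-\mathcal L(\beta^*),\qquad
\mathcal D=\nn{\Sigma^{1/2}(\beta-\beta^*)}^2,\qquad
\ell=\frac1m\#\{k:\beta_k^*\ne0,\ \beta_k\beta_k^*\le0\}.
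\]
Here $\mathcal E$ is the excess training loss. The quantity $\mathcal D$ is the mean squared difference between the current and final predictions on a \emph{new} input. The number $m\ell$ counts the species of the final community that are currently absent.

\begin{theorem}[Emergent Scaling Laws]\label{thm:main}
Under Assumption~\ref{ass:data} there is a constant $\tau_0$ such that, w.o.p., the solution of Eq.~\eqref{eq:hard} satisfies the following for all $\tau_0\le\tau\le m^{1/5}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item \textbf{Overparameterized phase.} If $n\ge(1+1/\kappa)m$, then
\[
\mathcal L(\tau)\asymp\tau^{-4},\qquad \mathcal D(\tau)\asymp\tau^{-2},\qquad \ell(\tau)\asymp\tau^{-1}.
\]
\item \textbf{Underparameterized phase.} If $m\ge(1+1/\kappa)n$, then
\[
\mathcal E(\tau)\asymp\tau^{-3},\qquad \mathcal D(\tau)\asymp\tau^{-3},\qquad \ell(\tau)\asymp\tau^{-1}.
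\]
The same holds for every deterministic $X$ with $n\le m\le\kappa n$ whose $n$ singular values lie in $[1/\kappa,\kappa]$.
\item \textbf{Critical window.} As long as $\tau\le c\,|1-n/m|^{-3/2}$, the training loss and the test error satisfy
\[
\mathcal L(\tau)\asymp\tau^{-2/3},\qquad \nn{\Sigma^{1/2}(\beta(\tau)-\beta_0)}^2\asymp\tau^{2/3}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The case $\Sigma=I$, $\beta_0=(1,\dots,1)$ is included, so the laws appear even when all features are statistically identical. In phase (i), $\mathcal D\asymp\sqrt{\mathcal L}$: the predictor settles much more slowly off the training set than on it. In phase (ii) there is no such splitting.
\end{remark}

The initialization does not have to shrink with the size of the model.

\begin{theorem}[Finite Initialization]\label{thm:finite}
Under Assumption~\ref{ass:data}, w.o.p.\ the following holds simultaneously for all $\epsilon\in(0,1)$. The gradient flow \eqref{eq:lv} obeys the two-sided bounds of Theorem~\ref{thm:main} on $\mathcal L$ in cases (i) and (iii), and on $\mathcal E$ in case (ii), at every $\tau\le c\,[\ln(1/\epsilon)]^{1/3}$ for which $[\tau/2,2\tau]$ lies in the time window of that case.
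\end{theorem}

Nor are the exponents of the loss special to Gaussian inputs. In phase (ii) this is already part of Theorem~\ref{thm:main}.

\begin{corollary}[Universality]\label{cor:univ}
Let $\Sigma=I$ and $\|\beta_0\|_\infty\le\kappa$. Replace the entries of $\sqrt m\,X$ by independent copies of a fixed centered sub-Gaussian variable of unit variance. For every fixed $T$, with probability tending to one, on $[4\tau_0,T]$ we have $\mathcal L(\tau)\asymp\tau^{-4}$ if $n\ge(1+1/\kappa)m$, and $\mathcal L(\tau)\asymp\tau^{-2/3}$ if $n=m$. The constants do not depend on $T$.
\end{corollary}

\section{Sudden Learning and Marginal Stability}\label{sec:mech}

Replacing $y$ by its projection on the column space of $X$ leaves $\beta(\tau)$ unchanged and turns $\mathcal L$ into $\mathcal E$. We make this replacement from now on, except in the critical window. Then $u$ stays in the column space.

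\paragraph{A sum rule.} The dimension of the face on which the particle moves is
\[
N_{\rm free}(\tau)=\rank X-\rank X_{\{k:\,|h_k(\tau)|=1\}} .
\]
It counts the directions in sample space that no feature occupies. Let $\|v\|_X=\min\{\|\beta\|_1:X\beta=v\}$ be the smallest total abundance that fits $v$.

\begin{theorem}[Sum Rule]\label{thm:sum}
Let $X\ne0$ be any deterministic matrix, with smallest nonzero singular value $s_{\min}$. Let $\beta_0\in\R^n$ and $\sigma>0$, and let $y$ be the projection of $X\beta_0+\sigma\xi$ on the column space. For every $\tau>0$,
\[
\sigma^2\tau\;\E N_{\rm free}(\tau)\ \ge\ \E\|y\|_X-\|X\beta_0\|_X-\frac{n}{2s_{\min}^2\tau}.
\]
\end{theorem}

Whenever fitting the noise requires extra abundance of order $m$, about $m/\tau$ directions or more must still be free at time $\tau$. The reason is that the particle can respond to the noise only along free directions, and its response along each one is at most $\tau$.

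\paragraph{Rigidity of the final state.} Let $u^*$ maximize $\langle y,u\rangle$ over $\mathcal P$ within the column space. Call a pair $(u,\beta)$ \emph{admissible} if $X^\top u\in\partial\|\beta\|_1$. For such a pair define $r$ and $\ell$ as before, and put
\[
b=\nn{u-u^*},\qquad \phi=\tfrac1m\langle y,u^*-u\rangle\ge0 .
\]
The next result is static. It holds for all admissible pairs, whether or not training visits them.

\begin{theorem}[Cubic Rigidity]\label{thm:rigid}
Let Assumption~\ref{ass:data} hold with $n\ge(1+1/\kappa)m$. For every fixed $\delta\in(0,1]$ there is $c_\delta>0$ such that, w.o.p., all admissible pairs and all $\eta\in[m^{-1/4},c_\delta]$ satisfy:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em,itemsep=1pt]
\item $b\le C\max\{\phi^{1/3},m^{-1/4}\}$;
\item if $\nn{r}\le\eta^2$, then $\ell\le C\eta$ and $\nn{\beta-\beta^*}\le C\eta$;
\item if $\nn{r}\le\eta^2$ and $b\ge\delta\eta$, then $\ell\ge c_\delta\eta$ and $\nn{\beta-\beta^*}\ge c_\delta\eta$.
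\end{enumerate}
The constant $C$ in (R1) and (R2) does not depend on $\delta$, but the constants in ``w.o.p.'' may.
\end{theorem}

\paragraph{Reading the exponents.} The following picture is not used in the proofs. At time $\tau$, a fraction $\eta\sim1/\tau$ of the final species is missing. These are the rarest ones, with abundances of order $\eta$. If nothing compensates for them, the excess loss is $\eta\cdot\eta^2$. This is phase (ii), and it agrees with what the noninteracting formula of \cite{nqf} gives for such a spectrum. In phase (i), the active features span all but a fraction $\eta$ of sample space. They absorb all but a fraction $\eta$ of the missing signal, and the loss is $\eta^4$. To do so they must invert a nearly singular matrix, which displaces their own abundances by order $\eta$. This displacement is almost invisible on the training set, but it contributes $\eta^2$ on new inputs.

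\section{Related Works}\label{sec:related}

\paragraph{Origins of scaling laws.} Power-law spectra or task frequencies are inputs to kernel theories \cite{bahri,maloney,bordelon} and to theories of feature learning \cite{michaud,benarous,defilippis,nqf}. Some mechanisms that need no such input are known. Softmax outputs that learn peaked distributions give a one-third law \cite{liu}, and superposition has been proposed as another source \cite{chen}. In overparameterized symmetric matrix sensing, redundant directions relax algebraically even in fixed dimension \cite{xiong}. Linear regression slows down at $n=m$ because the spectral gap closes \cite{advani}; its loss exponent there is $1/2$, against $2/3$ in Theorem~\ref{thm:main}. Our laws arise with the square loss, from an extensive number of ignition events. To our knowledge, the exponents of phase (i) have not been derived before, even heuristically.

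\paragraph{Saddle-to-saddle dynamics.} The limit \eqref{eq:hard} is due to Pesme and Flammarion \cite{pesme}, following Berthier \cite{berthier}, and has been extended to general mirror flows \cite{bpv}. In compressed sensing it is called the inverse scale space flow \cite{burger}. These works describe the process for a given finite problem. Theorem~\ref{thm:main} determines its large-scale behavior. High-dimensional gradient flow has also been studied by dynamical mean-field theory, for diagonal networks \cite{nishiyama} and for quadratic networks \cite{martin}.

\paragraph{Random linear programs and ecosystems.} Li and Wei \cite{liwei} computed the asymptotic risk of the minimum-$\ell_1$ interpolator for isotropic Gaussian inputs. The polytope picture of resource competition, and the marginal stability of saturated communities, appear in replica calculations \cite{tikhonov,altieri}. The cubic law (R1) parallels the exponent $3$ that Aldous and Percus \cite{aldous} predicted for near-optimal random matchings. Several of our tools have precedents. Gaussian integration by parts is used to count degrees of freedom of the lasso \cite{tibshirani}. Conditioning on an optimal basis is classical in the analysis of the simplex method \cite{spielman}. Gaussian comparison after conditioning is used in \cite{celentano}.

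\section{Discussion}\label{sec:disc}

In the commuting NQF, a power-law spectrum is not needed for a scaling law. Label noise creates a heavy tail of late ignitions, and competition decides how that tail is converted into loss. The overparameterized phase needs no tuning to be critical, because small initialization selects a marginal community at every ratio $n/m>1$.

\paragraph{Limitations.}
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt,topsep=2pt]
\item \textbf{Commuting structure matrices.} The reduction to a convex flow uses commutativity. We make no claim about the exponents of noncommuting architectures.
\item \textbf{The time window.} Some cutoff is necessary, since a finite system has a last jump. We have not optimized the cutoffs $m^{1/5}$ and $[\ln(1/\epsilon)]^{1/3}$.
\item \textbf{Prefactors.} The upper and lower bounds match only up to constants. We do not determine the crossover from the critical window into either phase.
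\item \textbf{What is being learned.} These are laws of late training on a fixed noisy sample. They do not say that the test error vanishes, and we do not offer them as an explanation of the much smaller exponents measured in language models.
\end{enumerate}

\paragraph{Outlook.} Real data may well have power-law spectra, in which case inherited and emergent exponents should compete. Locating the boundary between them is a natural next problem. Another is to find a form of the sum rule that survives when features can rotate.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{advani} M. Advani, A. Saxe, H. Sompolinsky. High-dimensional dynamics of generalization error in neural networks. \emph{Neural Networks} 132, 2020.
\bibitem{aldous} D. Aldous, A. Percus. Scaling and universality in continuous length combinatorial optimization. \emph{PNAS} 100, 2003.
\bibitem{altieri} A. Altieri, S. Franz. Constraint satisfaction mechanisms for marginal stability and criticality in large ecosystems. \emph{Phys. Rev. E} 99, 2019.
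\bibitem{bahri} Y. Bahri, E. Dyer, J. Kaplan, J. Lee, U. Sharma. Explaining neural scaling laws. \emph{PNAS} 121, 2024.
\bibitem{benarous} G. Ben Arous, M. Erdogdu, N. M. Vural, D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. \emph{NeurIPS}, 2025.
\bibitem{berthier} R. Berthier. Incremental learning in diagonal linear networks. \emph{JMLR} 24, 2023.
\bibitem{bpv} R. Berthier, L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.
\bibitem{bordelon} B. Bordelon, A. Atanasov, C. Pehlevan. A dynamical model of neural scaling laws. \emph{ICML}, 2024.
\bibitem{brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{burger} M. Burger, M. M\"oller, M. Benning, S. Osher. An adaptive inverse scale space method for compressed sensing. \emph{Math. Comp.} 82, 2013.
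\bibitem{celentano} M. Celentano. Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. \emph{Ann. Probab.} 52, 2024.
\bibitem{chatterjee} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 2007.
\bibitem{chen} Z. J. Chen, H. Chen, Y. Liu, J. Gore. Superposition unifies power-law training dynamics. arXiv:2602.01045, 2026.
\bibitem{defilippis} L. Defilippis et al. Scaling laws and spectra of shallow neural networks in the feature learning regime. \emph{ICLR}, 2026.
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{han} Q. Han. Entrywise dynamics and universality of general first order methods. \emph{Ann. Statist.} 53, 2025.
\bibitem{kaplan} J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
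\bibitem{liwei} Y. Li, Y. Wei. Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502, 2021.
\bibitem{liu} Y. Liu, Z. Liu, C. Pehlevan, J. Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685, 2026.
\bibitem{maloney} A. Maloney, D. Roberts, J. Sully. A solvable model of neural scaling laws. arXiv:2210.16859, 2022.
\bibitem{martin} S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
\bibitem{michaud} E. Michaud, Z. Liu, U. Girit, M. Tegmark. The quantization model of neural scaling. \emph{NeurIPS}, 2023.
\bibitem{nishiyama} S. Nishiyama, M. Imaizumi. Precise dynamics of diagonal linear networks: a unifying analysis by dynamical mean-field theory. arXiv preprint, 2025.
\bibitem{pesme} S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
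\bibitem{spielman} D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem{toh} C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{tibshirani} R. J. Tibshirani, J. Taylor. Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40, 2012.
\bibitem{tikhonov} M. Tikhonov, R. Monasson. Collective phase in resource competition in a highly diverse ecosystem. \emph{Phys. Rev. Lett.} 118, 2017.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{xiong} N. Xiong, L. Ding, S. Du. How over-parameterization slows down gradient descent in matrix sensing. arXiv:2310.01769, 2023.
\bibitem{nqf} L. Ziyin, Y. Xu, T. Poggio, I. Chuang. Neural quadratic forms: a unified minimal model for sudden learning and scaling laws. arXiv:2608.13335, 2026.
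\end{thebibliography}

\appendix
\section{Theory}\label{app:theory}

\subsection{Preliminaries}

We use two standard facts freely \cite{vershynin}. An $L$-Lipschitz function of a standard Gaussian vector is within $t$ of its mean with probability at least $1-2e^{-ct^2/L^2}$. For $j\le k$, the singular values of a standard Gaussian $j\times k$ matrix are within $\sqrt j+t$ of $\sqrt k$ with probability at least $1-2e^{-ct^2}$.

We also use the Gaussian min--max theorem \cite{gordon,toh}. Let $G\in\R^{j\times k}$, $g\in\R^k$ and $g'\in\R^j$ have independent standard Gaussian entries. For compact sets $\mathcal K\subset\R^k$, $\mathcal K'\subset\R^j$ and a continuous function $f$, put
\[
\mathrm{PO}=\min_{v\in\mathcal K}\max_{w\in\mathcal K'}\big[\langle w,Gv\rangle+f(v)\big],\qquad
\mathrm{AO}=\min_{v\in\mathcal K}\max_{w\in\mathcal K'}\big[\|v\|\langle g',w\rangle-\|w\|\langle g,v\rangle+f(v)\big].
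\]
Then $\Pr(\mathrm{PO}<t)\le2\Pr(\mathrm{AO}\le t)$. If $\mathcal K$, $\mathcal K'$ and $f$ are convex, then also $\Pr(\mathrm{PO}>t)\le2\Pr(\mathrm{AO}\ge t)$. Taking $\mathcal K'$ to be the unit sphere gives
\begin{equation}\label{eq:gordon}
\Pr\Big(\min_{v\in\mathcal K}\|Gv\|<t\Big)\le2\Pr\Big(\min_{v\in\mathcal K}\mathcal A(v)\le t\Big),\qquad
\mathcal A(v):=\|g'\|\,\|v\|-\langle g,v\rangle .
\end{equation}

For the gradient flow $u$ of a proper lower semicontinuous convex function $\Phi$, the speed $\|\dot u\|$ is nonincreasing and $\frac{d}{d\tau}\Phi(u)=-\|\dot u\|^2$ almost everywhere \cite[Ch.~III]{brezis}. Both \eqref{eq:soft} and \eqref{eq:hard} are such flows.

\begin{lemma}\label{lem:speed}
For such a flow and $\tau_1<\tau_2$,
\[
(\tau_2-\tau_1)\|\dot u(\tau_2)\|\le\|u(\tau_2)-u(\tau_1)\|\le(\tau_2-\tau_1)\|\dot u(\tau_1)\| .
\]
For the flow \eqref{eq:hard}, the map $y\mapsto u(\tau)$ is $\tau$-Lipschitz.
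\end{lemma}
\begin{proof}
The upper bound follows from the monotonicity of the speed. For $\tau<\tau_2$, convexity gives
\[
-\tfrac{d}{d\tau}\tfrac12\|u(\tau)-u(\tau_2)\|^2\ge\Phi(u(\tau))-\Phi(u(\tau_2))\ge(\tau_2-\tau)\|\dot u(\tau_2)\|^2 .
\]
Integrating over $[\tau_1,\tau_2]$ gives the lower bound. For labels $y,y'$, monotonicity of the subdifferential gives $\frac{d}{d\tau}\frac12\|u-u'\|^2\le\langle y-y',u-u'\rangle$, which proves the last claim.
\end{proof}

The next lemma is an exponential-moment argument in the style of \cite{chatterjee}.

\begin{lemma}\label{lem:count}
For each $k$, let $\chi_k\in\{0,1\}$ depend only on the $k$-th coordinate of a random vector, and let $p_k$ be its conditional mean given all other coordinates. Put $Z=\sum_k\chi_k$. If $\sum_kp_k\le\mu$ almost surely, then $\Pr(Z\ge4\mu)\le e^{-\mu}$. If $\sum_kp_k\ge\mu$ almost surely, then $\Pr(Z\le\mu/6)\le e^{-\mu/6}$.
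\end{lemma}
\begin{proof}
We have $\E[Ze^{\lambda Z}]=\sum_k\E[p_ke^{\lambda(Z+1-\chi_k)}]$. For $|\lambda|\le1$ this is within a factor $e$ of $\E[(\sum_kp_k)e^{\lambda Z}]$. Integrating the derivative of $\ln\E e^{\lambda Z}$ gives $\E e^Z\le e^{e\mu}$ in the first case and $\E e^{-Z}\le e^{-\mu/e}$ in the second. Markov's inequality finishes the proof.
\end{proof}

We also need a standard bound of Kashin type.

\begin{lemma}\label{lem:kashin}
Under Assumption~\ref{ass:data}, w.o.p.\ $\nn{\beta}\le C(\nn{X\beta}+\|\beta\|_1/m)$ for all $\beta\in\R^n$.
\end{lemma}
\begin{proof}
Let $\|\beta\|=1$ and $\|\beta\|_1\le\lambda\sqrt m$. For any $L>0$, with entrywise absolute values,
\[
\langle g,\Sigma^{1/2}\beta\rangle\le L\lambda\sqrt m+\|(|\Sigma^{1/2}g|-L)_+\| .
\]
Take $L$ large and then $\lambda$ small. W.o.p.\ $\mathcal A(\Sigma^{1/2}\beta)>c\sqrt m$ for all these $\beta$, and so $\|X\beta\|\ge c$ by \eqref{eq:gordon}. For the other unit vectors the $\ell_1$ term suffices.
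\end{proof}

It is convenient to treat the noise as one more column. Put $N=n+1$ and $\tilde\Sigma=\Sigma\oplus1$, and write
\[
\tilde X=[X,\ \xi/\sqrt m]=G_0\tilde\Sigma^{1/2}/\sqrt m,
\]
where $G_0$ is a standard Gaussian $m\times N$ matrix. W.o.p.\ $\nn{y}\le C$.

In phase (i), w.o.p.\ the $m$ singular values of $X$, $\tilde X$ and $G_0/\sqrt m$ lie in $[c,C]$. Comparing $\beta^*$ with the interpolator of least Euclidean norm, and using Lemma~\ref{lem:kashin}, we then have
\begin{equation}\label{eq:apriori}
\max_{u\in\mathcal P}\nn{u}\le C,\qquad \|\beta^*\|_1\le Cm,\qquad \nn{\beta^*}\le C .
\end{equation}
The same bounds hold with $X\beta_0$ in place of $y$.

In phases (i) and (ii), put $h^*=X^\top u^*\in\partial\|\beta^*\|_1$. For an admissible pair let $\psi=\frac1m(\|\beta\|_1-\langle\beta,h^*\rangle)\ge0$. Since $y=X\beta^*$,
\begin{equation}\label{eq:gaps}
\phi=\frac1m\sum_k|\beta_k^*|\,|h_k-h_k^*|,\qquad
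\phi+\psi=\frac1m\langle r,u^*-u\rangle\le\nn{r}\,b .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sum}}

By Lemma~\ref{lem:speed}, the map $\xi\mapsto u(\tau)$ is $\sigma\tau$-Lipschitz. Its Jacobian $J$ thus exists almost everywhere, with $\|J\|\le\sigma\tau$. If $|h_k(\tau)|=1$ at a point of differentiability, then $h_k(\tau)$ has a global extremum there as a function of $\xi$, so $X_k^\top J=0$. The range of $J$ also lies in the column space of $X$. Hence $\rank J\le N_{\rm free}(\tau)$, and Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\langle\sigma\xi,u(\tau)\rangle=\sigma\,\E\Tr J\le\sigma^2\tau\,\E N_{\rm free}(\tau).
\end{equation}

By linear programming duality, $\langle y,u^*\rangle=\|y\|_X$ and $\langle X\beta_0,u(\tau)\rangle\le\|X\beta_0\|_X$. The gap $\langle y,u^*-u\rangle$ is nonincreasing and is at most $-\frac{d}{d\tau}\frac12\|u-u^*\|^2$. At time $\tau$ it is therefore at most $\|u^*\|^2/(2\tau)\le n/(2s_{\min}^2\tau)$. Thus
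\[
\langle\sigma\xi,u(\tau)\rangle=\langle y-X\beta_0,u(\tau)\rangle\ge\|y\|_X-\|X\beta_0\|_X-\frac{n}{2s_{\min}^2\tau}.
\]
Combining this with \eqref{eq:stein} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

We first compute the law of the optimum, and show that conditioning on it leaves the rest of the data almost uniformly random. We then apply Gaussian comparison to that remaining randomness.

\paragraph{The law of the optimum.} Fix $S\subset[n]$ with $|S|=m$ and signs $s\in\{\pm1\}^S$. Put $S^c=[n]\setminus S$ and $T=S^c\cup\{N\}$. Whether or not $(S,s)$ is optimal, define in this paragraph
\[
\beta^*_S=X_S^{-1}y,\qquad \beta^*_{S^c}=0,\qquad u^*=X_S^{-\top}s,\qquad h^*=X^\top u^*,\qquad
\vartheta=(\beta^*_S,h^*_{S^c})\in\R^n .
\]
Let $\mathsf R$ be the row space of $G_0$, and put
\[
v=\tilde\Sigma^{1/2}(\beta^*-\beta_0,\,-\sigma\sqrt m)\in\mathsf R^\perp,\qquad
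v'=\tilde\Sigma^{-1/2}\tilde X^\top u^*\in\mathsf R,\qquad
\mathsf V=\{v,v'\}^\perp,\qquad \mathsf R'=\mathsf R\cap\mathsf V .
\]

\begin{lemma}\label{lem:law}
(a) The vectors $v,v'$ are functions of $\vartheta$. The vector $\vartheta$ has a smooth positive density $\pi$, with $\|\nabla\ln\pi\|\le C\sqrt m$ and $\|\nabla^2\ln\pi\|\le C$ everywhere.

(b) Condition on $\vartheta$. If an event has probability $p$ for a uniformly random $(m-1)$-dimensional subspace of $\mathsf V$, then it has probability at most $m\sqrt p$ for $\mathsf R'$.
\end{lemma}
\begin{proof}
The subspaces $\mathsf S=\tilde\Sigma^{1/2}\R^S$ and $\mathsf T=\tilde\Sigma^{-1/2}\R^T$ are orthogonal complements. The projection $q$ of $v$ on $\mathsf T$ is deterministic because $\beta^*_{S^c}=0$, and $\|q\|\ge\sigma\sqrt m$. The projection $q'$ of $v'$ on $\mathsf S$ is deterministic and nonzero because $h^*_S=s$. Choose orthonormal bases of $\mathsf S$ and $\mathsf T$ that begin with $q'/\|q'\|$ and $q/\|q\|$, respectively.

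In these bases $G_0=[G_1,G_2]$, and $\mathsf R$ is the row space of $[I,B]$ with $B=G_1^{-1}G_2$. The density of $B$ is proportional to
\begin{equation}\label{eq:cauchy}
\int|\det G_1|^{N-m}e^{-\frac12\Tr[G_1(I+BB^\top)G_1^\top]}\,dG_1\ \propto\ \det(I+BB^\top)^{-N/2}.
\end{equation}
Split $B$ into its corner entry $B_{11}$, the rest $B_{12}$ of its first row, the rest $B_{21}$ of its first column, and the remaining block $B_{22}$. In blocks of sizes $1,\,m-1,\,1,\,N-m-1$,
\[
v'=\|q'\|\,(1,\,0,\,B_{11},\,B_{12}),\qquad v=\|q\|\,(-B_{11},\,-B_{21}^\top,\,1,\,0).
\]
Define $w=(1+B_{11}^2)^{1/2}$ and
\[
U=I+\frac{B_{21}B_{21}^\top}{w^2},\qquad V=I+\frac{B_{12}^\top B_{12}}{w^2},\qquad
Z=U^{-1/2}\Big(B_{22}-\frac{B_{11}B_{21}B_{12}}{w^2}\Big)V^{-1/2}.
\]

Rotate the plane of the first and third blocks so that the first row of $[I,B]$ becomes $(w,0,0,B_{12})$. After multiples of this row are subtracted, the other rows become $[0,\,I,\,B_{21}/w,\,U^{1/2}ZV^{1/2}]$. Let $\Pi$ be the orthogonal projection off the first row, and put
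\[
Q_1=U^{-1/2}[0,\,I,\,B_{21}/w,\,0],\qquad Q_2=V^{1/2}[0,\,0,\,0,\,I]\,\Pi .
\]
The rows of $Q_1$ and $Q_2$ together form an orthonormal basis of $\mathsf V$ that does not depend on $B_{22}$. The other rows, projected by $\Pi$, are $U^{1/2}(Q_1+ZQ_2)$. So $\mathsf R'$ is the row space of $[I,Z]$ in this basis. Computing the squared volume of the rows gives
\[
\det(I+BB^\top)=w^2\det V\cdot\det U\cdot\det(I+ZZ^\top).
\]
Moreover $dB_{22}=(\det U)^{(N-m-1)/2}(\det V)^{(m-1)/2}\,dZ$, $\|v\|^2=\|q\|^2w^2\det U$ and $\|v'\|^2=\|q'\|^2w^2\det V$. The joint density of $(B_{11},B_{12},B_{21},Z)$ is therefore proportional to
\begin{equation}\label{eq:factor}
(1+B_{11}^2)\,\|v\|^{-(m+1)}\,\|v'\|^{-(N-m+1)}\times\det(I+ZZ^\top)^{-N/2}.
\end{equation}

(a) Since $\langle v,v'\rangle=0$, the last coordinate of $\tilde X^\top u^*$ equals
\[
\big(\langle s,\beta^*_S-\beta_{0,S}\rangle-\langle h^*_{S^c},\beta_{0,S^c}\rangle\big)\big/(\sigma\sqrt m).
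\]
Thus $v$ and $v'$ are affine $C$-Lipschitz functions of $\vartheta$, and $B_{11}$ is affine and $C/\sqrt m$-Lipschitz. The map $(B_{11},B_{12},B_{21})\mapsto\vartheta$ is affine and injective between spaces of dimension $n$, so it is a bijection. Hence $\pi$ is proportional to the first factor in \eqref{eq:factor}. The derivative bounds follow because $\|v\|,\|v'\|\ge c\sqrt m$ everywhere.

(b) By \eqref{eq:factor}, $Z$ is independent of $\vartheta$. By \eqref{eq:cauchy}, a uniform subspace corresponds to the exponent $-(N-2)/2$. So the law of $\mathsf R'$ has density $H/\E H$ with respect to the uniform law, where $H=\det(I+ZZ^\top)^{-1}$ and expectations are now uniform.

Realize the uniform subspace as the row space of a standard Gaussian matrix $\Gamma=[\Gamma_1,\Gamma_2]$, with $\Gamma_1$ square of size $m-1$. Then $H\det(\Gamma\Gamma^\top)=(\det\Gamma_1)^2$. The two factors on the left are independent, because the row space is independent of $\Gamma\Gamma^\top$. The right side is a product of independent $\chi^2_j$ variables, $1\le j<m$. Hence
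\[
\frac{\E H^2}{(\E H)^2}\le\frac{\E(\det\Gamma_1)^4}{(\E(\det\Gamma_1)^2)^2}=\prod_{j=1}^{m-1}\frac{j+2}{j}\le m^2 .
\]
The Cauchy--Schwarz inequality proves (b).
\end{proof}

\paragraph{The margins.} Let $\mathcal O_{S,s}$ be the event that $s_k\beta^*_k>0$ on $S$ and $|h^*_k|<1$ on $S^c$. Some basis of the linear program satisfies the weak forms of these inequalities, and equality has probability zero by Lemma~\ref{lem:law}(a). Strict inequalities force the primal and dual optima to be unique. So almost surely exactly one $\mathcal O_{S,s}$ occurs, and from now on $(S,s)$ denotes that pair.

The event $\mathcal O_{S,s}$ only restricts $\vartheta$ to a product of intervals. In particular, Lemma~\ref{lem:law}(b) remains valid given $(S,s,\vartheta)$. Define the \emph{margins}
\[
\nu_k=|\beta^*_k|\quad(k\in S),\qquad \nu_k=1-|h^*_k|\quad(k\in S^c),\qquad \nu_N=m .
\]

\begin{lemma}\label{lem:margins}
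W.o.p., $\#\{k\in S:\nu_k\le t\}\asymp mt$ and $\#\{k\in S^c:\nu_k\le t\}\asymp mt$ for all $t\in[m^{-1/3},1]$. In particular, $\|\beta^*\|_1\ge cm$.
\end{lemma}
\begin{proof}
By \eqref{eq:apriori}, there is a constant $L\ge2$ such that w.o.p.\ the set $S_L=\{k\in S:\nu_k\le L\}$ has at least $m/2$ elements. Condition only on $(S,s)$ and on such a set $S_L$. The law of $\vartheta$ is then $\pi$ restricted to a product of intervals. These have length $L$ for $k\in S_L$ and length $2$ for $k\in S^c$.

Let $F=\nabla\ln\pi(\vartheta)$. Given the other coordinates, the log-density of $\vartheta_k$ is $(|F_k|+C)$-Lipschitz on its interval. The conditional probability $p_k$ of $\{\nu_k\le t\}$ therefore satisfies
\[
c\,t\,e^{-L|F_k|}\le p_k\le C\,t\,(1+|F_k|).
\]
Since $\|F\|^2\le Cm$ always, and both $S_L$ and $S^c$ have at least $cm$ elements, the sum of $p_k$ over either set lies in $[cmt,Cmt]$. Apply Lemma~\ref{lem:count} on a geometric grid of values of $t$, and use monotonicity in $t$. The last claim follows by taking $t$ to be a small constant.
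\end{proof}

\paragraph{Comparison near a saturated face.} The next lemma will be applied to both the primal and the dual problem. Its essential hypothesis is that the number of random constraints matches the number of free coordinates. Its constants depend only on $C_0$.

\begin{lemma}\label{lem:escape}
Let $[N]=\mathcal I\sqcup\mathcal J$ with $m/C_0\le|\mathcal I|<N\le C_0m$. Let the numbers $\nu_k>0$ satisfy
\begin{equation}\label{eq:H1}
\#\{k:\nu_k\le t\}\le C_0mt,\qquad \#\{k\in\mathcal I:\nu_k\le t\}\ge mt/C_0\qquad(m^{-1/3}\le t\le1).
\end{equation}
Let $\Xi$ be an $N\times N$ matrix with $\|\Xi\|,\|\Xi^{-1}\|\le C_0$. Let $d,e$ be unit vectors with
\begin{equation}\label{eq:H2}
|\langle e,\Xi^{-1}d\rangle|\ge1/C_0,\qquad e_{\mathcal I}=0,\qquad |e_k|\le C_0\nu_k/\sqrt m .
\end{equation}
Let $\mathsf F=\R d\oplus\mathsf F'$, where $\mathsf F'$ is a uniformly random subspace of codimension $|\mathcal I|-1$ in a fixed subspace $\mathsf V\subset d^\perp$. For $x\in\R^N$ put
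\[
\res(x)=\frac{\operatorname{dist}(\Xi x,\mathsf F)}{\sqrt m},\qquad
\cost(x)=\frac1m\sum_{k\in\mathcal J}\nu_k|x_k|+\frac1m\sum_{k\in\mathcal I}(-x_k-\nu_k)_+ .
\]
There is a constant $K\ge1$ with the following property. For each fixed $\delta\in(0,1]$ there is $c_\delta>0$ such that, w.o.p., for all $\eta\in[m^{-1/4},c_\delta]$ and all $x$ with $\res(x)\le\eta^2$ and $\cost(x)\le\eta^3$:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item $\nn{x}\le K\eta$;
\item if $\nn{x}\le\delta\eta$, then $\#\{k\in\mathcal I:x_k\le-\nu_k\}\le K\delta^{1/3}\eta m$;
\item if $\res(x)=0$, $x_k\ge-\nu_k$ on $\mathcal I$, and $\nn{x}\ge\delta\eta$, then $x_{\mathcal J}$ has at least $c_\delta\eta m$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} After changing constants, it suffices to treat dyadic $\eta$ one at a time. Shrinking $x$ toward $0$ does not increase $\res$ or $\cost$. So we may assume that a counterexample to (a) has $\nn{x}=K\eta$, and that a counterexample to (c) has $\nn{x}=\delta\eta$. In each part, the conditions on a counterexample other than the one on $\res$ then define a deterministic compact set $\mathcal B$. Put $\rho=\eta^2$ in (a) and (b), and $\rho=\eta^5$ in (c). We show that w.o.p.\ $\res>\rho$ on $\mathcal B$.

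Write $\mathsf F'=\mathsf V\cap\ker G$, where $G$ is standard Gaussian with $|\mathcal I|-1$ rows, and put $Q=I-dd^\top$. Then $GQ$ vanishes on $\mathsf F$. So w.o.p.\ $\|GQ\Xi x\|\le C_1m\res(x)$ for all $x$. By \eqref{eq:gordon}, it suffices to show that w.o.p.\ no $x\in\mathcal B$ satisfies
\begin{equation}\label{eq:AO}
\mathcal A(Q\Xi x)\le2C_1m\rho .
\end{equation}

\emph{Step 2: a good event.} Split $g=g_\parallel+g_\perp$ along the subspace $\Xi\R^{\mathcal I}$ and its orthogonal complement. The vectors $\gamma_{\mathcal I}=\Xi^{-1}g_\parallel$ and $\gamma_{\mathcal J}=\Xi^\top g_\perp$ are supported on $\mathcal I$ and $\mathcal J$, respectively. Their sum $\gamma$ is a $C$-Lipschitz linear function of $g$. The covariance of $\gamma_{\mathcal I}$ is $((\Xi^\top\Xi)_{\mathcal I\mathcal I})^{-1}\succeq cI$. W.o.p.,
\[
\big|\|g'\|^2-|\mathcal I|\big|\le m^{2/3},\qquad \|g_\parallel\|^2\le|\mathcal I|+m^{2/3},\qquad |\langle g_\perp,d\rangle|\le m^{1/6},
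\]
and for all $t\in[m^{-1/3},1]$ and $j\in\{2,4\}$,
\begin{equation}\label{eq:good}
\sum_k(t|\gamma_k|-\nu_k)_+^j\le Cmt^{j+1},\qquad
\#\{k\in\mathcal I:\nu_k\le t,\ \gamma_k\le-2\}\ge cmt .
\end{equation}

To see the first bound, note that the sum has mean at most $Ct^j\sum_ke^{-\nu_k/t}\le Cmt^{j+1}$. Here we use the upper bound in \eqref{eq:H1}, which also holds trivially for $t>1$. The $j$-th root of the sum is $Ct$-Lipschitz in $g$, so the bound fails with probability at most $2\exp(-c(mt)^{2/j})$. For the second bound, the count is at least
\[
Y^2:=\sum_{k\in\mathcal I,\ \nu_k\le t}\min\{1,(-\gamma_k-2)_+\}^2,
\]
where $\E Y^2\ge cmt$ and $Y$ is $C$-Lipschitz in $g$. A geometric grid and monotonicity extend both bounds to all $t$. We work on this event from now on.

\emph{Step 3: two inequalities.} For any $z$, write $\Xi z=Q\Xi z+\lambda d$. Pairing $z$ with $e$ and using \eqref{eq:H2} gives $|\lambda|\le C(\|Q\Xi z\|+|\langle e,z\rangle|)$. Hence, for a constant $c_2>0$,
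\begin{equation}\label{eq:coercive}
\|Q\Xi z\|^2\ge c_2\|z\|^2-\langle e,z\rangle^2 .
\end{equation}
Suppose $x\in\mathcal B$ satisfies \eqref{eq:AO}, and put $a=\|Q\Xi x\|/\|g'\|$. By \eqref{eq:H2}, $\langle e,x\rangle^2\le Cm\eta^6$. Thus
\begin{equation}\label{eq:a}
c\nn{x}^2-C\eta^6\le a^2\le C\nn{x}^2 .
\end{equation}
Completing the square gives the identity
\[
2a\,\mathcal A(Q\Xi x)=\|Q\Xi(x-a\gamma_{\mathcal I})\|^2-2a\langle\gamma_{\mathcal J},x\rangle
+a^2\big(\|g'\|^2-\|Qg_\parallel\|^2\big)+2a\langle g_\perp,d\rangle\langle d,\Xi x\rangle .
\]
The last two terms together are at least $-Cm^{2/3}\nn{x}^2$. This is where the matching of dimensions is used.

Apply \eqref{eq:coercive} to $z=x-a\gamma_{\mathcal I}$, for which $\langle e,z\rangle=\langle e,x\rangle$. For $k\in\mathcal J$ and any $\theta>0$, use
\[
c_2x_k^2-2a\gamma_kx_k+\theta\nu_k|x_k|\ge-\frac{(2a|\gamma_k|-\theta\nu_k)_+^2}{4c_2}\,\mathbf 1\{x_k\ne0\}.
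\]
With $\mathcal M=\frac1m\sum_{k\in\mathcal I}(x_k-a\gamma_k)^2$, we obtain
\begin{equation}\label{eq:upperM}
\mathcal M\le C\Big[\nn{x}\rho+m^{-1/3}\nn{x}^2+\eta^6+\theta\eta^3
+\frac1m\sum_{k\in\mathcal J,\ x_k\ne0}(2a|\gamma_k|-\theta\nu_k)_+^2\Big].
\end{equation}

In the other direction, suppose $m^{-1/3}\le a\le1$. By \eqref{eq:good}, at least $cma$ indices $k\in\mathcal I$ have $a\gamma_k\le-\nu_k-a$. For each of them, either $x_k-a\gamma_k\ge a/2$ or $-x_k-\nu_k\ge a/2$. Therefore
\begin{equation}\label{eq:lowerM}
\mathcal M+\frac1m\sum_{k\in\mathcal I}(-x_k-\nu_k)_+\ge ca^3 .
\end{equation}

\emph{Step 4: the three claims.} Each use of \eqref{eq:good} or \eqref{eq:lowerM} below is at a scale comparable to $\eta$, with constants depending on $K$ and $\delta$. That scale lies in $[m^{-1/3},1]$ once $c_\delta$ is small and $m$ is large. Note also that $m^{-1/3}\le m^{-1/12}\eta$.

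(a) By \eqref{eq:a}, $a\asymp K\eta$, with constants independent of $K$. Take $\theta=K$. Then \eqref{eq:upperM} and \eqref{eq:good} give $\mathcal M\le CK^2\eta^3$, while \eqref{eq:lowerM} gives $\mathcal M+\eta^3\ge cK^3\eta^3$. This is impossible for large $K$.

(b) Now $a\le C\delta\eta$. Take $\theta=\delta$ and put $t=\delta^{1/3}\eta$. Once $\eta^3\le\delta$, \eqref{eq:upperM} and \eqref{eq:good} give $\mathcal M\le C\delta\eta^3=Ct^3$. If $k\in\mathcal I$ and $x_k\le-\nu_k$, then
\[
\nu_k\le2|x_k-a\gamma_k|+(2a|\gamma_k|-\nu_k)_+ .
\]
Since $2a\le Ct$, the sum of $\nu_k^2$ over these indices is at most $Cmt^3$. So at most $Cmt$ of them have $\nu_k>t$, and at most $C_0mt$ have $\nu_k\le t$. For large $K$, this contradicts $x\in\mathcal B$.

(c) Now $a\asymp\delta\eta$, and the sum in \eqref{eq:lowerM} vanishes. So $\mathcal M\ge c_3\delta^3\eta^3$ for a constant $c_3>0$. Take $\theta$ to be a small multiple of $\delta^3$. For small $c_\delta$ and large $m$, the first four terms of \eqref{eq:upperM} contribute at most $\frac12c_3\delta^3\eta^3$. The last sum has fewer than $c_\delta\eta m$ terms. By Cauchy--Schwarz and \eqref{eq:good} with $j=4$, it contributes at most
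\[
C\theta^2\sqrt{c_\delta\eta\,(a/\theta)^5}\le C'_\delta\sqrt{c_\delta}\,\eta^3,
\]
where $C'_\delta$ does not depend on $c_\delta$. For small $c_\delta$ this is a contradiction.
\end{proof}

\paragraph{Conclusion of the proof.} Condition on $(S,s,\vartheta)$. W.o.p.\ these values satisfy Lemma~\ref{lem:margins} and $\nn{\beta^*}\le C$. In that case $\|\beta^*\|\ge c\sqrt m$ and $\|v\|,\|v'\|\le C\sqrt m$. Apply Lemma~\ref{lem:escape} with each of the following choices.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccccc}
\hline
&$\mathcal I$&$\mathsf F$&$\Xi$&$d$&$e$&$x$\\
\hline
primal&$S$&$\mathsf R^\perp$&$\tilde\Sigma^{1/2}$&$v/\|v\|$&$(0,\dots,0,1)$&$(\beta-\beta^*,0)$\\
dual&$T$&$\mathsf R$&$\tilde\Sigma^{-1/2}$&$v'/\|v'\|$&$(\beta^*,0)/\|\beta^*\|$&$\tilde X^\top(u-u^*)$\\
\hline
\end{tabular}
\end{center}
In the primal case, multiply $x_k$ by $s_k$ for $k\in S$. In the dual case, multiply $x_k$ by $-\operatorname{sign}h^*_k$ for $k\in S^c$. Change the signs of the corresponding columns of $\Xi$, so that $\Xi x$ is unchanged.

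Condition \eqref{eq:H1} is Lemma~\ref{lem:margins}. In \eqref{eq:H2}, the absolute inner product is $\sigma\sqrt m/\|v\|\ge c$ in the primal case and $\|\beta^*\|_1/(\|\beta^*\|\|v'\|)\ge c$ in the dual case. The other two conditions in \eqref{eq:H2} are immediate. The subspace $\mathsf F'$ is the orthogonal complement of $\mathsf R'$ in $\mathsf V$ in the primal case, and $\mathsf R'$ itself in the dual case. Its codimension in $\mathsf V$ is $|\mathcal I|-1$ in both. By Lemma~\ref{lem:law}(b), the conclusions of Lemma~\ref{lem:escape} hold w.o.p.\ under the true law. We intersect this event with the singular value bounds and \eqref{eq:apriori}.

Let $(u,\beta)$ be admissible. The primal vector satisfies
\[
\res(x)\le C\nn{r},\qquad \cost(x)\le\psi,\qquad \#\{k\in S:x_k\le-\nu_k\}=m\ell .
\]
The dual vector satisfies $x_k\ge-\nu_k$ on $T$, because $u\in\mathcal P$ and $|x_N|\le C\sqrt m\le\nu_N$. It also satisfies
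\[
\res(x)=0,\qquad \cost(x)=\phi,\qquad \nn{x}\asymp b,\qquad \#\{k\in S:x_k\ne0\}\le m\ell .
\]
The last bound holds because $h_k\ne s_k$ forces $s_k\beta_k\le0$.

Part (a) for the dual vector gives (R1) when $\phi$ is below a small constant. Otherwise (R1) follows from $b\le C$.

Suppose $\nn{r}\le\eta^2$. Then (R1) and \eqref{eq:gaps} give $b\le C\eta$, and hence $\phi+\psi\le C\eta^3$. Part (a) for the primal vector, at scale $C\eta$, gives $\nn{\beta-\beta^*}\le C\eta$. Part (b) with $\delta=1$, at a larger multiple of $\eta$, gives $\ell\le C\eta$. This proves (R2).

If also $b\ge\delta\eta$, part (c) for the dual vector gives $\ell\ge c'\eta$, with $c'$ depending on $\delta$. By part (b) for the primal vector, $\nn{\beta-\beta^*}\le\delta'\eta$ would imply $\ell\le C(\delta')^{1/3}\eta$. For a small enough $\delta'$, depending only on $\delta$, this is impossible. This proves (R3). \qed

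\subsection{Proof of Theorem~\ref{thm:main}}

We treat phases (i) and (ii) together, with $\omega=1$ in (i) and $\omega=\frac12$ in (ii). In (ii) we may take $X$ to be deterministic, since a Gaussian $X$ has its singular values in $[c,C]$ w.o.p.

\paragraph{Step 1: static bounds.} W.o.p., for all admissible pairs with $u$ in the column space and all $\eta\in[m^{-1/4},c]$,
\begin{equation}\label{eq:static}
b^{1/\omega}\le C\max\{\phi^{1/(1+2\omega)},m^{-1/4}\},\qquad
\nn{r}\le\eta^{1+\omega}\ \Longrightarrow\ \ell\le C\eta .
\end{equation}
In phase (i), these are (R1) and (R2).

In phase (ii), $\beta^*\sim\mathcal N(\beta_0,\sigma^2(X^\top X)^{-1})$. Each coordinate has conditional variance $\sigma^2/\|X_k\|^2\ge c$ given the others. By Lemma~\ref{lem:count}, w.o.p.\ $\#\{k:|\beta^*_k|\le t\}\le Cmt$ for all $t\ge m^{-1/4}$. Also $b\asymp\nn{h-h^*}$ and $\nn{r}\asymp\nn{\beta-\beta^*}$. Split the indices according to whether $|\beta^*_k|\le t$, and use $|h_k-h^*_k|\le2$ and \eqref{eq:gaps}. This gives
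\[
b^2\le C(t+\phi/t),\qquad \ell\le C(t+\nn{r}^2/t^2),
\]
which implies \eqref{eq:static}. Since $h_k\ne h^*_k$ forces $\beta_k\beta^*_k\le0$, we also have $b^2\le C\ell$ in this phase.

\paragraph{Step 2: upper bounds.} By \eqref{eq:gaps}, $\frac{d}{d\tau}b^2=-2(\phi+\psi)\le-2\phi$, so $b$ is nonincreasing. While $b^{1/\omega}>Cm^{-1/4}$, \eqref{eq:static} gives $\frac{d}{d\tau}b^{1/\omega}\le-c\,b^{2/\omega}$. Integrating, and then using Lemma~\ref{lem:speed} and \eqref{eq:static}, we obtain for $C\le\tau\le m^{1/4}$
\begin{equation}\label{eq:upper}
b(\tau)\le C\tau^{-\omega},\qquad \nn{r(\tau)}\le\frac{4b(\tau/2)}{\tau}\le C\tau^{-1-\omega},\qquad \ell(\tau)\le\frac C\tau .
\end{equation}

\paragraph{Step 3: noise requires extra abundance.} We claim that, w.o.p.\ over $X$,
\begin{equation}\label{eq:noise}
\E_\xi\|y\|_X-\|X\beta_0\|_X\ge cm .
\end{equation}
In phase (ii), the left side is $\sum_k(\E|\beta^*_k|-|\beta_{0,k}|)$. Every term is nonnegative. At least half of the indices have $|\beta_{0,k}|\le C$, and each of these contributes at least $c$.

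In phase (i), let $\varsigma\in\{0,\sigma\}$ and $v_\varsigma(\beta)=(\Sigma^{1/2}(\beta_0-\beta),\varsigma\sqrt m)$. By duality and \eqref{eq:apriori}, for a large constant $C_1$, w.o.p.
\[
\|X\beta_0+\varsigma\xi\|_X=\mathrm{PO}_\varsigma:=\min_{\nn{\beta}\le C_1}\Big[\|\beta\|_1+C_1\|G_0v_\varsigma(\beta)\|\Big].
\]
This is a convex min--max problem, with $\mathcal K'$ the ball of radius $C_1$. Its auxiliary value is
\[
\mathrm{AO}_\varsigma=\min_{\nn{\beta}\le C_1}\Big[\|\beta\|_1+C_1\,\mathcal A(v_\varsigma(\beta))_+\Big].
\]
Each $\mathrm{AO}_\varsigma$ is $C\sqrt m$-Lipschitz in $(g,g')$. So for any fixed $\delta>0$, both $\mathrm{AO}_\varsigma$ and $\mathrm{PO}_\varsigma$ are w.o.p.\ within $\delta m$ of $\E\,\mathrm{AO}_\varsigma$.

On the ball $\nn{\beta}\le C_1$ we have $\|v_\sigma(\beta)\|-\|v_0(\beta)\|\ge c\sqrt m$. W.o.p.\ $\|g'\|\asymp\sqrt m$, $\|g\|\le C\sqrt m$ and $|g_N|\le m^{1/6}$. Then, uniformly on the ball,
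\[
\mathcal A(v_0(\beta))\le\mathcal A(v_\sigma(\beta))-cm,\qquad |\mathcal A(v_\sigma(\beta))|\le Cm,
\]
and $\mathcal A\circ v_0$ is $C\sqrt m$-Lipschitz. For a small constant $\lambda>0$, it follows that $\mathcal A(v_0((1-\lambda)\beta))\le(1-\lambda)\mathcal A(v_\sigma(\beta))$. Hence $\mathrm{AO}_0\le(1-\lambda)\mathrm{AO}_\sigma$, and so w.o.p.
\[
\|X\beta_0\|_X\le(1-\lambda)\|y\|_X+4\delta m .
\]
By Lemma~\ref{lem:margins}, $\|y\|_X\ge cm$. Choosing $\delta$ small gives $\|y\|_X-\|X\beta_0\|_X\ge cm$ w.o.p.\ over $(X,\xi)$. This difference is always at least $-\|\beta_0\|_1\ge-Cm$. Markov's inequality, applied to the conditional failure probability given $X$, now yields \eqref{eq:noise}.

\paragraph{Step 4: lower bounds.} Fix an $X$ that has its nonzero singular values in $[c,C]$, satisfies \eqref{eq:noise}, and for which \eqref{eq:static} holds w.o.p.\ over $\xi$. By Markov's inequality, such matrices have overwhelming probability. Let $C\le\tau\le4m^{1/5}$.

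Theorem~\ref{thm:sum} gives $\E_\xi N_{\rm free}(\tau)\ge c_1m/\tau$ for a constant $c_1>0$. The columns in the support of $\beta^*$ form a basis of the column space, and all but $m\ell$ of them have $|h_k|=1$. So $N_{\rm free}\le m\ell$. By \eqref{eq:upper}, $N_{\rm free}(\tau)\le Cm/\tau$ w.o.p., and always $N_{\rm free}\le m$. Therefore, with probability at least $c$, both \eqref{eq:static} and $\ell(\tau)\ge c_1/(2\tau)$ hold. On that event, \eqref{eq:static} forces $\nn{r(\tau)}\ge c\tau^{-1-\omega}$. By Lemma~\ref{lem:speed},
\[
Y:=\nn{u(\tau)-u(\tau/2)}\ge c_2\tau^{-\omega}\quad\text{with probability at least }c .
\]

The same lemma shows that $Y$ is $2\sigma\tau/\sqrt m$-Lipschitz in $\xi$. So $Y$ is within $c_2\tau^{-\omega}/4$ of its mean, except with probability $2\exp(-cm/\tau^4)$. As $\tau\le4m^{1/5}$, it follows that $Y\ge c_2\tau^{-\omega}/2$ w.o.p. Now $\nn{r(\tau/2)}\ge2Y/\tau$ and $b(\tau/2)\ge Y/2$. A union bound over dyadic $\tau$, with the monotonicity of $\nn r$ and $b$, gives w.o.p.
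\[
\nn{r(\tau)}\asymp\tau^{-1-\omega},\qquad b(\tau)\asymp\tau^{-\omega}\qquad(\tau_0\le\tau\le m^{1/5}).
\]

This proves the laws for $\mathcal L$ and $\mathcal E$. In phase (i), apply (R2) and (R3) with $\eta=C/\tau$ and a small constant $\delta$, increasing $\tau_0$ if necessary. They give $\ell\asymp\tau^{-1}$ and $\mathcal D\asymp\tau^{-2}$. In phase (ii), $\mathcal D\asymp\mathcal E$ and $cb^2\le\ell\le C/\tau$. This proves (i) and (ii).

\paragraph{Step 5: the critical window.} Here $y$ is not projected. Put $\Delta=|1-n/m|$ and $R_*=c\,(\Delta+m^{-1/3})^{-1/2}$. We first show that w.o.p., for all $2\le R\le R_*$:
\begin{enumerate}[label=(C\arabic*),leftmargin=3em,itemsep=1pt]
\item every $\beta$ with $\nn{\beta-\beta_0}\le R$ has $\nn{y-X\beta}\ge c/R$;
\item some $\beta_R$ has $\nn{\beta_R}\le CR$ and $\nn{y-X\beta_R}\le C/R$.
\end{enumerate}

For unit vectors $v\in\R^N$ with $|v_N|\ge\lambda$, we have $\langle g,v\rangle\le\|g_{[n]}\|\sqrt{1-\lambda^2}+|g_N|$. So w.o.p.
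\[
\mathcal A(v)\ge\sqrt m\,\big[\tfrac12(\lambda^2-\Delta)-3m^{-1/3}\big].
\]
By \eqref{eq:gordon} and a union bound over dyadic $\lambda$, $\|G_0v\|\ge c\sqrt m\,v_N^2$ for all unit vectors with $v_N^2\ge C(\Delta+m^{-1/3})$. Apply this to $v_\sigma(\beta)/\|v_\sigma(\beta)\|$, whose last coordinate is at least $c/R$. Since $y-X\beta=G_0v_\sigma(\beta)/\sqrt m$, this gives (C1).

For (C2), let $j=\lceil m/R^2\rceil$, so that $j\ge m^{2/3}$ and $m-j\le n$. Regress $\xi$ on the first $m-j$ columns of $X\Sigma^{-1/2}$. The squared norm of the residual is $\chi^2_j$. The coefficient vector $\hat\beta$, padded with zeros, has $\nn{\hat\beta}^2$ distributed as a ratio $\chi^2_{m-j}/\chi^2_{j+1}$. Hence $\beta_R=\beta_0+\sigma\Sigma^{-1/2}\hat\beta$ works w.o.p., and dyadic values of $R$ suffice.

Now let $\Theta(\tau)=\int_0^\tau\nn{r}^2=\frac1m\langle y,u(\tau)\rangle$. Since $\|X^\top u\|_\infty\le1$,
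\[
\Theta(\tau)\le\frac{\|\beta_R\|_1}{m}+\frac1m\int_0^\tau\langle y-X\beta_R,r\rangle
\le CR+\frac{C\tau}{R^2}+\frac12\Theta(\tau).
\]
Taking $R=\tau^{1/3}$ gives $\Theta(\tau)\le C\tau^{1/3}$, and hence $\nn{r(\tau)}^2\le C\tau^{-2/3}$.

Next, $\|\beta(\tau)\|_1=\langle y-r(\tau),u(\tau)\rangle\le2m\Theta(\tau)$, because $\|r\|$ is nonincreasing. Also $\|X\beta(\tau)\|\le2\|y\|$. By Lemma~\ref{lem:kashin},
\begin{equation}\label{eq:critnorm}
\sup_{\tau'\le\tau}\nn{\beta(\tau')}\le C\tau^{1/3}.
\end{equation}
Then (C1) with $R=C\tau^{1/3}$ gives $\nn{r(\tau)}\ge c\tau^{-1/3}$. Finally, the upper bound on $\nn{r(\tau)}$ and (C1), with $R$ a small multiple of $\tau^{1/3}$, give $\nn{\beta(\tau)-\beta_0}\ge c\tau^{1/3}$. All these values of $R$ lie in $[2,R_*]$ in the stated window. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

The function $\varphi(t)=2\epsilon\sinh(\Lambda t)$ is odd and satisfies
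\begin{equation}\label{eq:wall}
0\le\varphi(t)\le e^{\Lambda(t-1)}\quad(0\le t\le1),\qquad \varphi(t)\ge\Lambda(t-1)\quad(t\ge1).
\end{equation}
Let $h_k\in\partial|\beta_k|$ and $t\in\R$. Considering the cases $|t|\le1$ and $|t|>1$ separately gives
\[
(\varphi(t)-\beta_k)(t-h_k)\ge(|\varphi(t)|-|\beta_k|)(|t|-1)\ge-\frac{1+\beta_k^2}{\Lambda}.
\]
Take $t=\langle X_k,u_\epsilon\rangle$ and sum over $k$. This yields $\frac{d}{d\tau}\frac12\|u_\epsilon-u\|^2\le(n+\|\beta\|^2)/\Lambda$, and so
\begin{equation}\label{eq:err}
\mathrm{err}:=\sup_{\tau'\le2\tau}\nn{u_\epsilon(\tau')-u(\tau')}
\le C\sqrt{\tau/\Lambda}\,\Big(1+\sup_{\tau'\le2\tau}\nn{\beta(\tau')}\Big).
\end{equation}

In case (i), the last supremum is at most $C$, by Lemma~\ref{lem:kashin}, \eqref{eq:apriori} and $\|\beta\|_1=\langle y-r,u\rangle\le2\|y\|\|u\|$. In case (ii), it is at most $C$ because $\|X\beta\|\le2\|y\|$. In case (iii), it is at most $C\tau^{1/3}$ by \eqref{eq:critnorm}.

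Apply Lemma~\ref{lem:speed} to both flows, on $[\tau,2\tau]$ and on $[\tau/2,\tau]$. This gives
\[
\nn{r(2\tau)}-\frac{2\,\mathrm{err}}{\tau}\le\nn{r_\epsilon(\tau)}\le\nn{r(\tau/2)}+\frac{4\,\mathrm{err}}{\tau}.
\]
If $\tau\le c_0\Lambda^{1/3}$, then $\mathrm{err}/\tau\le Cc_0^{3/2}\tau^{-2}$ in cases (i) and (ii), and $\mathrm{err}/\tau\le Cc_0^{3/2}\tau^{-5/3}$ in case (iii). For small $c_0$, the claim follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:univ}}

We use the universality theorem for first-order methods \cite{han}, in the following qualitative form. Take two $m\times n$ matrices, $m\asymp n$, with independent centered entries of variance $1/m$ and sub-Gaussian norm $O(m^{-1/2})$. Run the same fixed number of iterations on each, starting from zero. Each iteration multiplies an entrywise function of earlier iterates by the matrix or its transpose, and adds another such function. These functions may depend on the entry, but they have bounded Lipschitz constants, and their values at zero are at most polylogarithmic in $m$. Then the normalized inner products of the iterates differ between the two runs by $o(1)$ in probability.

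For sub-Gaussian entries, $\|X\|$ and $\nn{y}$ remain bounded with probability tending to one. Lemma~\ref{lem:kashin} also holds, with constants that may depend on the law of the entries. Indeed, its proof bounds the Gaussian width of the relevant set by an arbitrarily small multiple of $\sqrt m$, so the matrix deviation inequality \cite[Ch.~9]{vershynin} can replace \eqref{eq:gordon}. Since $\|\beta(\tau)\|_1\le2\tau\|y\|^2$, the norm $\nn{\beta(\tau)}$ is bounded on $[0,4T]$, uniformly in $m$, in both ensembles.

The function $\varphi(t)=\Lambda\operatorname{sign}(t)(|t|-1)_+$ satisfies \eqref{eq:wall}. By \eqref{eq:err}, for a large fixed $\Lambda$ its flow approximates $u$ on $[0,4T]$ in the norm $\nn{\cdot}$, to any prescribed accuracy. Its vector field is $\Lambda\|X\|^2$-Lipschitz. So it is approximated in turn, uniformly in $m$, by a fixed number of Euler steps of a small size $\lambda$:
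\[
u_{j+1}=u_j+\lambda\big(\sigma\xi+X[\beta_0-\varphi(X^\top u_j)]\big).
\]
Conditionally on $\xi$, with $\|\xi\|_\infty\le\ln m$, this is an iteration of the type described above.

Hence, at the finitely many dyadic $\tau\in[\tau_0,2T]$, the displacements $\nn{u(2\tau)-u(\tau)}$ in the two ensembles differ by $o(1)$ in probability. For Gaussian entries, Theorem~\ref{thm:main} and Lemma~\ref{lem:speed} show that they are $\asymp\tau^{-1}$ in phase (i) and $\asymp\tau^{2/3}$ when $n=m$. Lemma~\ref{lem:speed} and the monotonicity of the loss convert these bounds back into the stated laws. \qed

\end{document}
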